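# A DONSKER THEOREM FOR THE EIGENVECTORS OF LARGE-DIMENSIONAL SAMPLE CORRELATION MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the vector empirical spectral distribution of a sample correlation matrix. We assume independent components with a finite fourth moment, a population correlation matrix of bounded norm, and a dimension proportional to the sample size $n$. Yin and Ma (*Ann. Appl. Probab.* **32** (2022) 4763–4802) gave a central limit theorem (CLT) for integrals of analytic functions against this distribution. We prove that the centered distribution function itself, multiplied by $\sqrt n$, tends to a continuous Gaussian process whenever an explicit covariance kernel converges. The convergence holds uniformly, and in $q$-variation for every $q>2$, on compact intervals of regular points. The exponent 2 is sharp. Every nonzero point of positive limiting density is regular, and under a no-spike condition so is every nonzero point. The CLT follows for compactly supported test functions of finite $q$-variation, $q<2$, that are smooth near the nonregular points. Our covariance corrects a sign in the earlier formula. For independent coordinates and a limiting dimension ratio below one, Silverstein's eigenvector process tends to a Brownian bridge if and only if the largest entry of the projection vector tends to zero in modulus. The main tool is an anisotropic local law at regular points, down to the scale $n^{-1+\varepsilon}$.

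*MSC2020 subject classifications.* Primary 60B20; secondary 60F17, 62H10.

*Key words and phrases.* Sample correlation matrix, eigenvector, Donsker theorem, $q$-variation, local law, Haar distribution.

## 1. Introduction

When variables are measured on different scales, principal components are usually computed from the sample correlation matrix. We study its eigenvectors in the model
$$\mathbf y_j=\Gamma\mathbf x_j,\qquad j=1,\dots,n.$$
Here $X=(\mathbf x_1,\dots,\mathbf x_n)$ is $p\times n$ with independent and identically distributed (i.i.d.) standardized entries, $\Gamma$ is $p\times p$, and $\Sigma=\Gamma\Gamma^*$ has positive diagonal. Let $\operatorname{Diag}A$ be the diagonal part of $A$, and put $G=(g_{ai})=(\operatorname{Diag}\Sigma)^{-1/2}\Gamma$. The population and sample correlation matrices are
$$R=GG^*,\qquad \widehat R=D^{-1/2}\Xi D^{-1/2},\qquad\text{where }\ \Xi=n^{-1}GXX^*G^*,\quad D=\operatorname{Diag}\Xi .$$
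Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $\widehat R$, with orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_p$. Let $\pi_n$ be a nonrandom unit vector.

**Definition 1.1.** The *empirical spectral distribution* (ESD) and the *vector empirical spectral distribution* (VESD) of $\widehat R$ are
$$F^{\widehat R}(x)=\frac1p\sum_{j}1\{\lambda_j\le x\},\qquad F_n(x)=\sum_{j}|\mathbf u_j^*\pi_n|^2\,1\{\lambda_j\le x\}.$$

**Definition 1.2.** For $q\ge1$, the *$q$-variation norm* of a function $f$ on an interval $\mathcal I$ is
$$\|f\|_{[q],\mathcal I}=\sup_{\mathcal I}|f|+\sup_{t_0<\dots<t_m\text{ in }\mathcal I}\Big(\sum_i|f(t_i)-f(t_{i-1})|^q\Big)^{1/q}.$$

Put $\alpha=2$ for real data and $\alpha=1$ for complex data. If the eigenvectors were Haar distributed, the process
$$\mathbb Q_p(t)=\sqrt{p/\alpha}\sum_{j\le pt}\big(|\mathbf u_j^*\pi_n|^2-p^{-1}\big),\qquad 0\le t\le1,$$
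would tend to a Brownian bridge. This process is a time change of the rescaled difference between the VESD and the ESD, and it is the usual motivation for studying the VESD. A CLT for analytic test functions can identify a candidate limit, but it does not give tightness of the process. Our aim is to prove convergence of the process itself.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $e_i$ for the coordinate vectors. The positive constants $c,C$ may change from line to line. The index $n$ is often suppressed.

Section 2 reviews earlier work and lists the contributions. Section 3 states the theorems, Section 4 applies them to $\mathbb Q_p$, and Section 5 contains the proofs.

## 2. Existing results and new contributions

### 2.1. Background and existing results

Let $\rho_n=p/n$ and let $H_n$ be the ESD of $R$. For $z\in\mathbb C^+$, the equation
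$$z=-\frac1m+\rho_n\int\frac{t}{1+tm}\,dH_n(t)\tag{1}$$
has a unique root $m=\underline s_n(z)$ in $\mathbb C^+$. This root is the Stieltjes transform of $\underline F_n=(1-\rho_n)\delta_0+\rho_nF^{\rho_n,H_n}$, where $F^{\rho_n,H_n}$ is the Marčenko–Pastur (M–P) law. The nonzero support of this law lies in $[\lambda_{\min}(R)(1-\sqrt{\rho_n})^2,\|R\|(1+\sqrt{\rho_n})^2]$. We also use the Bai–Yin theorem: under a finite fourth moment and $\rho_n\to\rho$, the largest and the $\min(p,n)$th largest eigenvalues of $n^{-1}XX^*$ tend to $(1\pm\sqrt\rho)^2$. See Bai and Silverstein (2010) for these facts.

Put
$$b(z)=-z\underline s_n(z),\qquad \Pi(z)=(b(z)R-zI)^{-1},\qquad g(z)=n^{-1}\operatorname{tr}R\Pi(z),$$
and extend these to the lower half-plane by taking adjoints. Then (1) reads $b=1/(1+g)$. The function $\pi_n^*\Pi\pi_n$ is the Stieltjes transform of a probability distribution $F_n^0$, the anisotropic M–P law. As a measure it is dominated by $pF^{\rho_n,H_n}$, whose transform is $\operatorname{tr}\Pi$. Our objects are
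$$\mathbb G_n(x)=\sqrt n\,\big(F_n(x)-F_n^0(x)\big),\qquad \mathbb M_n(z)=\sqrt n\,\pi_n^*\big((\widehat R-zI)^{-1}-\Pi(z)\big)\pi_n .$$

For sample *covariance* matrices, Silverstein (1990) obtained the Brownian bridge when $\Sigma=I$, the entries are symmetric and $\pi_n$ has coordinates $\pm p^{-1/2}$. Bai, Miao and Pan (2007) and Pan and Zhou (2008) treated other vectors and analytic test functions. Yang (2020) allowed anisotropic populations, mesoscopic scales and test functions with a Hölder derivative, assuming $8+\varepsilon$ moments on the global scale. Xi, Yang and Yin (2020) bounded the Kolmogorov distance by $n^{-1/2+\varepsilon}$. The last two papers rest on anisotropic local laws, for which see Knowles and Yin (2017), Fan et al. (2026) and Ma and Misiakiewicz (2026). For Wigner matrices, Bao, Pan and Zhou (2014) proved a Brownian bridge limit, and Erdős and Schröder (2016) treated matrix entries for test functions of bounded variation.

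For sample *correlation* matrices, the local laws of Bao, Pan and Zhou (2012), Pillai and Yin (2012) and Li et al. (2024) concern independent coordinates. Morales-Jimenez et al. (2021) studied spiked eigenvectors. The closest result is Theorem 3.4 of Yin and Ma (2022). It states that $\int\zeta\,d\mathbb G_n$ is asymptotically Gaussian, for general $G$ and a finite fourth moment, when $\zeta$ is analytic near
$$\Big[\liminf_n\lambda_{\min}(R)\,1\{\rho<1\}(1-\sqrt\rho)^2,\ \limsup_n\|R\|(1+\sqrt\rho)^2\Big].\tag{2}$$
We know of no earlier limit theorem for $\mathbb G_n(x)$ at a point $x$ of the bulk.

### 2.2. Our contributions

(1): We prove that $\mathbb G_n$ converges in $q$-variation, for all $q>2$, on compact intervals of regular points (Definition 3.1). No moment beyond the fourth is used. The range $q>2$ is sharp, as it is for the classical empirical process (Dudley (1992)).

(2): We replace analyticity in the theorem of Yin and Ma by smoothness near the nonregular points and finite $q$-variation, $q<2$, elsewhere. This needs no further condition on $R$ or $\pi_n$.

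(3): For $R=I$ and $\rho<1$ we find the limit of $\mathbb Q_p$ and decide when it is a Brownian bridge. In doing so we correct the published covariance.

The difficulty is that the entries of $D-I$ have size $n^{-1/2}$ and depend on all the data. A norm expansion around the resolvent of $\Xi$ therefore stops at $\Im z\approx n^{-1/2}$, whereas we need $\Im z=n^{-1+\varepsilon}$. We keep $zD$ inside the resolvent, and pass from $\Pi^{-1}$ to $\Xi-zD$ one observation at a time.

This is a discrete form of the method of characteristics; see von Soosten and Warzel (2019) and, for covariance matrices, Ma and Misiakiewicz (2026). The use of $\Xi-zD$ and the linearization of $D^{1/2}$ follow Yin and Ma, although we use none of their theorems. We recover distribution functions through a version of Pleijel's formula, an idea used by Erdős and Schröder (2016).

## 3. Main theorems

We work under the following assumptions.

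(C1) [*Distribution*]: The $x_{ij}$ are i.i.d. with a fixed law of mean zero and variance one. Either $x_{11}$, $G$ and $\pi_n$ are real ($\alpha=2$), or $\mathrm Ex_{11}^2=0$ ($\alpha=1$).

(C2) [*Moment*]: $\mathrm E|x_{11}|^4<\infty$. We put $\nu_4=\mathrm E|x_{11}|^4-1-\alpha$.

(C3) [*Dimension*]: $\rho_n\to\rho\in(0,\infty)$.

(C4) [*Population*]: $\sup_n\|R\|<\infty$, and $H_n$ tends weakly to a distribution $H$.

**Definition 3.1.** A real $x\neq0$ is *regular* if, for some $\delta>0$,
$$\limsup_n\ \sup\{\|\Pi(z)\|:z\in\mathbb C^+,\ |z-x|<\delta\}<\infty .$$
A *regular interval* is a compact interval of regular points.

The regular points form an open set. The following condition, used only where stated, makes this set as large as possible.

(NS) [*No spike*]: Let $t_1,\dots,t_p$ be the eigenvalues of $R$. There is $\varepsilon>0$ such that, for large $n$ and every $t_j\ne0$,
$$\frac1n\sum_i\frac{t_i^2}{(|t_i-t_j|+\varepsilon)^2}\ge1 .$$

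For example, (NS) holds if $R=I$, or if $R$ is block diagonal with one fixed block repeated.

**Proposition 3.1.** *Assume* (C3) *and* (C4). *Every $x\ne0$ at which $F^{\rho,H}$ has positive density is regular. Under* (NS), *every $x\neq0$ is regular, including edges and cusps.*

We first state the local law.

**Theorem 3.1** (Anisotropic local law). *Assume* (C1)–(C4). *Let $\mathcal I$ be a regular interval and let $\varepsilon>0$. Uniformly in $x\in\mathcal I$, $n^{-1+\varepsilon}\le\eta\le1$, $K>0$ and $\pi_n$, with $z=x+i\eta$,*
$$\mathrm P\Big(\big|\pi_n^*\big((\widehat R-zI)^{-1}-\Pi(z)\big)\pi_n\big|>\frac K{\sqrt{n\eta}}\Big)\le\frac CK+o(1).$$

To describe the fluctuations, define for a $p\times p$ matrix $A$
$$B(z,A)=-b(z)A\pi_n\pi_n^*A+\operatorname{Diag}\big(zA\pi_n\pi_n^*A+\tfrac12A\pi_n\pi_n^*+\tfrac12\pi_n\pi_n^*A\big).$$
For nonreal $z_1,z_2$, write $\Pi_l=\Pi(z_l)$, $B_l=B(z_l,\Pi_l)$ and
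$$a=a(z_1,z_2)=b(z_1)b(z_2)\,n^{-1}\operatorname{tr}R\Pi_1R\Pi_2 .$$
Set
$$\begin{aligned}\varpi_n(z_1,z_2)={}&\alpha\operatorname{tr}(RB_1RB_2)+\nu_4\sum_i(G^*B_1G)_{ii}(G^*B_2G)_{ii}\\&+\alpha\, b(z_1)b(z_2)\,(\pi_n^*\Pi_1R\Pi_2\pi_n)^2\,\frac{a}{1-a}.\end{aligned}\tag{3}$$
Like Yin and Ma, we state the limit theorems when the covariance has a limit.

(CV) [*Covariance*]: $\varpi_n\to\varpi$ pointwise on $(\mathbb C\setminus\mathbb R)^2$.

By (7) below and Montel's theorem, every subsequence has a further subsequence on which (CV) holds.

**Theorem 3.2** (Donsker theorem for the VESD). *Assume* (C1)–(C4) *and* (CV).

(1): *$\mathbb M_n$ converges weakly, locally uniformly on $\mathbb C\setminus\mathbb R$, to a centered Gaussian analytic function $\mathbb M$ with $\mathbb M(\bar z)=\overline{\mathbb M(z)}$ and $\mathrm E\,\mathbb M(z_1)\mathbb M(z_2)=\varpi(z_1,z_2)$.*

(2): *The limit in probability*
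$$\mathbb G(x)=-\frac1\pi\lim_{h\downarrow0}\int_h^\infty\Re\,\mathbb M(x+iy)\,dy$$
*exists uniformly on regular intervals. It defines a centered Gaussian process with continuous paths on the regular set.*

(3): *For each regular interval $\mathcal I$, the processes can be realized on one probability space so that*
$$\|\mathbb G_n-\mathbb G\|_{[q],\mathcal I}\to0\quad\text{in probability, for every }q>2 .$$

**Corollary 3.1.** *Assume in addition* (NS), *$\liminf_n\lambda_{\min}(R)>0$ and $\rho\ne1$. Then part* (3) *holds with $\mathcal I=[0,\infty)$ and $\mathbb G(0)=\mathbb G(0+)$. In particular,*
$$\sqrt n\,\sup_x|F_n(x)-F_n^0(x)|\xrightarrow{d}\sup_{x>0}|\mathbb G(x)| .$$

Call a compactly supported real function *admissible* if it has finite $q$-variation for some $q<2$ and is $C^\infty$ in a neighborhood of the nonregular points. Away from those points it may have bounded variation, or be Hölder of any order above $1/2$. The indicator of any interval with regular endpoints is admissible.

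**Theorem 3.3** (CLT for rough test functions). *Assume* (C1)–(C4) *and* (CV). *For admissible $\zeta_1,\dots,\zeta_k$, the vector $(\int\zeta_l\,d\mathbb G_n)_{l\le k}$ converges weakly to the centered Gaussian vector $(\mathbb G[\zeta_l])_{l\le k}$, where*
$$\mathbb G[\zeta]=\lim_{h\downarrow0}\frac1\pi\int\zeta(x)\,\Im\,\mathbb M(x+ih)\,dx\quad\text{in }L^2 .$$
*The CLT also holds for functions analytic near the interval* (2), *with limiting covariance*
$$-\frac1{4\pi^2}\oint\!\!\oint\zeta_1(z_1)\zeta_2(z_2)\varpi(z_1,z_2)\,dz_1\,dz_2,$$
*where both contours enclose that interval.*

**Remark 3.1.** Three of the restrictions cannot be dropped.

(a) Part (3) of Theorem 3.2 fails for $q=2$. Since $F_n$ has at most $p$ jumps, while $F_n^0$ and $\mathbb G$ are continuous on $\mathcal I$, we have $\|\mathbb G_n-\mathbb G\|_{[2],\mathcal I}\ge\rho_n^{-1/2}F_n(\operatorname{int}\mathcal I)$.

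(b) Some regularity of $\mathcal I$ is needed. If $\pi_n$ is the eigenvector of a supercritical spike, then $F_n$ has a jump of order one (Morales-Jimenez et al. (2021)). Hence $\sup|\mathbb G_n|$ has order $\sqrt n$.

(c) The fourth moment is needed for general $G$. Let $G$ be the direct sum of $2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ and an identity, and let $\pi_n=(e_1+e_2)/\sqrt2$. For real entries,
$$\int x\,d\mathbb G_n=\sqrt n\,\widehat R_{12}=\frac{1+o_P(1)}{2\sqrt n}\sum_j(x_{1j}^2-x_{2j}^2),$$
which is tight only if $\mathrm Ex_{11}^4<\infty$.

## 4. An application to the Haar property

Let $R=I$, so that $G$ is unitary. Put $B_\pi=\pi_n\pi_n^*-\operatorname{Diag}(\pi_n\pi_n^*)$ and
$$\theta_n=\alpha\big(1-\|\pi_n\|_4^4\big)+\nu_4\sum_i(G^*B_\pi G)_{ii}^2 .$$
Let $\lambda$ have the standard M–P law $F^\rho$, whose quantile function we denote by $\gamma_t$.

**Theorem 4.1.** *Assume* (C1)–(C3), *$R=I$ and $\theta_n\to\theta$. Then* (CV) *holds, and for admissible functions the covariance of $\mathbb G[\zeta_1]$ and $\mathbb G[\zeta_2]$ is*
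$$\frac\alpha\rho\operatorname{Cov}\big(\zeta_1(\lambda),\zeta_2(\lambda)\big)+\frac{\theta-\alpha}{\rho^2}\operatorname{Cov}\big(\lambda,\zeta_1(\lambda)\big)\operatorname{Cov}\big(\lambda,\zeta_2(\lambda)\big).\tag{4}$$
*If $\rho<1$, then $\mathbb Q_p$ converges weakly in $D[0,1]$ to a continuous centered Gaussian process with covariance*
$$\min(s,t)-st+\frac{\theta-\alpha}{\alpha\rho}\int_0^s(\gamma_u-1)\,du\int_0^t(\gamma_u-1)\,du .$$
*In particular, when $G=I$ and $\rho<1$, the process $\mathbb Q_p$ tends to a Brownian bridge if and only if $\|\pi_n\|_\infty\to0$, whatever the value of $\nu_4$.*

**Remark 4.1.** For $G=I$ we have $\theta-\alpha=-\alpha\mathcal L_\pi$, where $\mathcal L_\pi=\lim\|\pi_n\|_4^4$. Corollary 3.2 of Yin and Ma has $(4\nu_4+3\alpha)\mathcal L_\pi$ in this position. The choice $\pi_n=e_1$, $\zeta(x)=x$ decides between the two. The statistic is then $\sqrt n(\widehat R_{11}-1)=0$, and (4) vanishes as it should, since $\operatorname{Var}\lambda=\rho$. The two coefficients agree once the sign of their cross terms $L_{0,1},L_{0,2},L_{0,3}$ is reversed.

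## 5. Proof of the main theorems

Section 5.1 constructs the interpolation and proves the estimates along it. The remaining subsections deduce the results in the order in which they were stated.

### 5.1. Notations and primary lemmas

By the Appendix, we may assume that the entries are i.i.d., standardized and bounded by $\epsilon_n\sqrt n$, where $\epsilon_n\to0$, and that they tend in $L^4$ to the original entries. In particular $\mathrm E|x_{11}|^6\le Cn$. We write $v=\pi_n$, and $n$ is always large.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$. A random quantity is *small* if, for each fixed $\delta>0$, its norm is at most $\delta$ w.o.p. Both notions are uniform in all indices, in $z$ and $v$, and in any conditioning.

**Lemma 5.1.** *Let $d_1,\dots,d_N$, $N\le Cn$, be an adapted sequence in a Hilbert space, with $|d_j|\le n^C$ and $\sum_j\mathrm E_{j-1}|d_j|^2\le\beta$. Put $S=\max_k|\sum_{j\le k}(d_j-\mathrm E_{j-1}d_j)|$.*

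(1): *If, given the past, $|d_j|\le\ell$ w.o.p., where $\ell\ge n^{-C}$ and $\beta\le\ell^2$, then $S\le2\ell\log n$ w.o.p.*

(2): *If, given the past, $d_j$ is small, and $\beta\le Cn^{-c}$, then $S$ is small.*

**Proof.** Theorem 3.4 of Pinelis (1994) concerns a Hilbert space martingale with increments at most $\ell$ and predictable variation at most $\beta$. It states that the maximal norm exceeds $t$ with probability at most $2(e\beta/(t\ell))^{t/\ell}$. Apply it, with $2\ell$ in place of $\ell$, to the centered variables $d_j1\{|d_j|\le\ell\}$. W.o.p. this truncation changes the sums by less than any power of $1/n$. For (1), take $t=\ell\log n$. For (2), fix $t$ and let $\ell$ be an arbitrarily small constant. □

Let $\mathbf x=(x_1,\dots,x_p)'$ be a column of $X$. Write
$$\langle A\rangle=\mathbf x^*A\mathbf x-\operatorname{tr}A=\langle A\rangle_{\rm d}+\langle A\rangle_{\rm o},$$
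where $\langle A\rangle_{\rm d}=\sum_iA_{ii}(|x_i|^2-1)$.

**Lemma 5.2.** *Let $A$ be nonrandom, and let $P,P_1,P_2,P_3$ be nonrandom and positive semidefinite.*

(1): *$\mathrm E\langle A\rangle\mathbf x\mathbf x^*=\mathcal C(A):=A+|\mathrm Ex_1^2|^2A^T+(\mathrm E|x_1|^4-2-|\mathrm Ex_1^2|^2)\operatorname{Diag}A$.*

(2): *$\|\langle A\rangle_{\rm o}\|_{L^4}\le C\|A\|_F$ and $\|\langle A\rangle_{\rm d}\|_{L^2}\le C\|\operatorname{Diag}A\|_F$. The variables $|\langle A\rangle|^2$, $\|A\|_F\le C$, are uniformly integrable.*

(3): *$\mathrm E\prod_{l=1}^3\mathbf x^*P_l\mathbf x\le C\prod_l\operatorname{tr}P_l+Cn\sum_i\prod_l(P_l)_{ii}$.*

(4): *$\mathrm E(\mathbf x^*P\mathbf x)|\langle A\rangle|^2\le C\operatorname{tr}P\,(\|A\|_F^2+n\max_i|A_{ii}|^2)$.*

**Proof.** Part (1) is a direct expansion.

For martingale differences, Burkholder's inequality gives
$$\Big\|\sum_j d_j\Big\|_{L^4}^2\le C\sum_j\|d_j\|_{L^4}^2 .\tag{5}$$
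Applying this twice to each triangular half of $\langle A\rangle_{\rm o}$ proves the first bound in (2). The second follows from independence. Splitting $|x_i|^2-1$ into a bounded centered part and a centered part of arbitrarily small variance gives the uniform integrability.

In (3) and (4), linearity reduces the claim to $P$ and $P_l$ of rank one. For (3), expand the product of six linear forms in joint cumulants. A cumulant of order two, three or four is at most $C$ times the product of the norms of the coefficient vectors. Order five does not occur, because the means vanish. Order six gives the last term.

For (4), the part $\langle A\rangle_{\rm o}$ is covered by the Cauchy–Schwarz inequality and (2). With $P=uu^*$, the moment $\mathrm E|u^*\mathbf x|^2|\langle A\rangle_{\rm d}|^2$ consists of three pairings, each at most $C|u|^2\|A\|_F^2$, and one cumulant, at most $Cn\sum_i|u_i|^2|A_{ii}|^2$. □

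*The spectral parameter.* Fix $L$ large and $\tau\in(0,1/10)$. Let $z=x+i\eta\in\mathbb C^+$ with $|z|\le L$, and put
$$\sigma=-\Im b=|b|^2\Im g=\eta\int\frac{t\,d\underline F_n(t)}{|t-z|^2}\ge c\eta,\qquad c_0=\frac1{2\sup_n\|R\|}.\tag{6}$$
We have $\Im\Pi=\Pi^*(\sigma R+\eta I)\Pi$. This gives $\|\Pi\|\le1/\eta$ and, with the Cauchy–Schwarz inequality,
$$a(z,\bar z)\le\frac{\sigma}{\sigma+c_0\eta}<1,\qquad |a(z_1,z_2)|^2\le a(z_1,\bar z_1)\,a(z_2,\bar z_2).\tag{7}$$

We treat two cases together. The first serves at regular points, and the second gives a crude bound everywhere.

- *Case I:* $|z|\ge1/L$, $\|\Pi(z)\|\le L$ and $n\eta\sigma\ge n^\tau$. Here $\lesssim$ means $\le$ up to a constant.
- *Case II:* $\eta\ge n^{-c_1}$. Here $\lesssim$ means $\le$ up to a factor $C\eta^{-C'}$, with $C'$ absolute. Finitely many such factors occur. We take $c_1>0$ so small that each is at most $n^{\tau/100}$ and that $n\eta\sigma\ge n^\tau$.

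Note that $b=1-\rho_n-zn^{-1}\operatorname{tr}\Pi$ and $1/b=1+g$. Hence in both cases $|z|^{\pm1}$, $|b|^{\pm1}$, $\|\Pi^{\pm1}\|$ and $\sigma$ are $\lesssim1$, and $\|\Im\Pi\|\lesssim\sigma$.

For $0\le k\le n$, put
$$\phi_k=\big((n-k)\sigma+c_0n\eta\big)^{-1}.$$
From $\phi_{k+1}-\phi_k=\sigma\phi_k\phi_{k+1}$ we obtain
$$\begin{gathered}n^{-1}\le C\sigma\phi_k,\qquad\phi_k\le C\sigma n^{-\tau},\qquad\sigma\sum_{j<k}\phi_j^2\le\phi_k,\\ \sum_{j<n}\phi_j^2\le Cn^{-\tau},\qquad\sigma\sum_{j<n}\phi_j\le\log\Big(1+\frac{\sigma}{c_0\eta}\Big).\end{gathered}\tag{8}$$

*The interpolation.* Let $r_j=G\mathbf x_j/\sqrt n$ and $\Delta_j=\operatorname{Diag}(r_jr_j^*)$, so that $\mathrm E\Delta_j=I/n$. Let $\mathrm E_k$ denote expectation given $\mathbf x_1,\dots,\mathbf x_k$. Define
$$D_k=\sum_{j\le k}\Delta_j+\Big(1-\frac kn\Big)I,\qquad Q_k=\Big(\sum_{j\le k}r_jr_j^*+\Big(1-\frac kn\Big)bR-zD_k\Big)^{-1},$$
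and put $g_k=n^{-1}\operatorname{tr}RQ_k$ and $b_k=1/(1+g_k)$. Thus $Q_0=\Pi$ and $Q_n=(\Xi-zD)^{-1}$.

By Lemma 5.1(2), each coordinate of $r_j$ is small. A second application, to the squared moduli of these coordinates, shows that $\max_k\|D_k-I\|$ is small. With $C_0=(1+\sqrt\rho)^2+1$, the event
$$\Omega_n=\Big\{\max_k\|D_k-I\|\le\tfrac12,\ \|n^{-1}XX^*\|\le C_0\Big\}$$
therefore has probability tending to one. It depends on neither $z$ nor $v$.

Let $\mathcal V=\{v\}\cup\{e_i,Ge_i,Re_i:i\le p\}$. Let $\mathsf t$ be the first $k\le n$ at which one of the following fails, with $\mathsf t=\infty$ if there is none.

(S1) $D_k\ge I/2$ and $\|n^{-1}\sum_{j\le k}\mathbf x_j\mathbf x_j^*\|\le C_0$.

(S2) $|g_k-g|\le n^{\tau/4}\phi_k$.

(S3) In Case I only: $|u^*(Q_k-\Pi)w|\le1$ for all $u,w\in\mathcal V$.

For $k\le\mathsf t\wedge n$ we have $D_k\ge I/4$, so $Q_k$ exists and $\|Q_k\|\le4/\eta$. For any process $Y$, write $dY_k=(Y_{k+1}-Y_k)1\{k<\mathsf t\}$.

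Fix $k<\mathsf t$, write $Q=Q_k$, and let $Q^\#$ stand for $Q$ or $Q^*$. In both cases $|u^*Qw|\lesssim1$ for $u,w\in\mathcal V$. By (S2), (6) and (8),
$$|b_k|\lesssim1,\qquad|b_k-b|\lesssim n^{\tau/4}\phi_k,\qquad \Im g_k\lesssim\sigma,\qquad|bb_k|\,\Im g_k\le(1+n^{-\tau/2})\sigma .\tag{9}$$
Since $-\Im(Q^{-1})=(1-k/n)\sigma R+\eta D_k\ge R/(n\phi_k)$, every vector $u$ satisfies
$$|G^*Q^\#u|^2\le n\phi_k\,\Im(u^*Qu).\tag{10}$$
In particular $\|G^*QG\|_F^2\le n^2\phi_k\Im g_k$.

Next, $Q^{-1}=GWG^*-zD_k$ with $\|W\|\lesssim1$. Hence $zD_kQu=GWG^*Qu-u$, and the same argument applies to $Q^*$. This gives $|Q^\#u|\lesssim|u|+|G^*Q^\#u|$. Applying it on both sides of $Q$ gives $\|Q\|_F\lesssim\sqrt n+\|G^*QG\|_F$. With (8) and (10), we conclude that
$$\begin{gathered}\|Q\|\lesssim n\phi_k,\qquad n^{-2}\|Q\|_F^2\lesssim\sigma\phi_k,\\ n^{-1}|Q^\#u|^2\lesssim\big(\sigma+|u^*(Q-\Pi)u|\big)\phi_k\lesssim\phi_k\qquad(u\in\mathcal V).\end{gathered}\tag{11}$$

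*One step.* Let also $k<n$. Write $\mathbf x,r,\Delta$ for $\mathbf x_{k+1},r_{k+1},\Delta_{k+1}$, and $r(a)$ for the coordinates of $r$. Let $\operatorname{diag}(r)$ be the diagonal matrix with these entries. Define the $p\times(2p+1)$ matrix
$$U=\big(r,\ \operatorname{diag}(r),\ n^{-1/2}I\big),$$
and the block diagonal matrices
$$J=\operatorname{diag}(1,-zI,-\Pi^{-1}),\qquad T=\operatorname{diag}(b_k,-zI,-\Pi^{-1}).$$
Then $Q_{k+1}^{-1}=Q^{-1}+UJU^*$. Put
$$\Theta=U^*QU-\operatorname{diag}(g_k,0,0),\qquad\omega=\|\Theta\|_F,\qquad V=UTU^*=b_krr^*-z\Delta-n^{-1}\Pi^{-1}.$$
With $T'=J-JU^*Q_{k+1}UJ$, the resolvent identity gives $(J^{-1}+U^*QU)T'=I$. Since $J^{-1}+U^*QU=T^{-1}+\Theta$, we obtain
$$dQ_k=-QUT'U^*Q,\qquad T'=T-T\Theta T'=T-T\Theta T+T\Theta T\Theta T'.\tag{12}$$
The matrices $U,T,T',\Theta,Q$ are surely bounded by $n^C$. We may therefore use bounds that hold w.o.p. inside $\mathrm E_k$, and we do so without comment.

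**Lemma 5.3.** *On $\{k<\mathsf t\}$, conditionally on $\mathbf x_1,\dots,\mathbf x_k$, the following hold.*

(1): *W.o.p., $\|U\|_F+\omega+\|T'\|\lesssim1$, and hence, simultaneously for all vectors $u,w$,*
$$|u^*dQ_kw|\lesssim|U^*Q^*u||U^*Qw|,\qquad|u^*(dQ_k+QVQ)w|\lesssim\omega|U^*Q^*u||U^*Qw| .\tag{13}$$
*In Case I, $\omega$ and $|U^*Q^\#u|$, $u\in\mathcal V$, are small.*

(2): *For $w$ determined by the past,*
$$\mathrm E_k|U^*w|^4\le Cn^{-2}|w|^4,\qquad \mathrm E_k\omega^2\le Cn^{-2}\|Q\|_F^2,\qquad\mathrm E_k\omega^2|U^*w|^2\lesssim n^{-1}\sigma\phi_k|w|^2 .$$

(3): *For $u,w$ determined by the past,*
$$\Big|\mathrm E_ku^*dQ_kw+\frac{b_k-b}n\,u^*QRQw\Big|\lesssim\frac{\phi_k}n|Q^*u||Qw| .$$
*In particular, $|\mathrm E_ku^*dQ_kw|\lesssim n^{\tau/4-1}\phi_k|Q^*u||Qw|$.*

**Proof.** We have
$$n|U^*w|^2=\mathbf x^*P_w\mathbf x+|w|^2,\qquad P_w=G^*\big(ww^*+\operatorname{Diag}(ww^*)\big)G.\tag{14}$$
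Here $\operatorname{tr}P_w\le C|w|^2$ and $(P_w)_{ii}=|e_i^*G^*w|^2+\sum_a|g_{ai}|^2|w_a|^2$. Thus
$$\max_i(P_w)_{ii}\lesssim1\qquad\text{for }w=Q^\#u,\ u\in\mathcal V.\tag{15}$$
Let $\gamma=r^*Qr-g_k=n^{-1}\langle G^*QG\rangle$. Separating the corner entry of $\Theta$ from its other rows and columns gives
$$\omega^2\le|\gamma|^2+\sum_a\big(|r(a)|^2+n^{-1}\big)\big(|U^*Qe_a|^2+|U^*Q^*e_a|^2\big).\tag{16}$$

(1) By Lemma 5.1(2), $n^{-1}|\mathbf x|^2-\rho_n$ is small, so $\|U\|_F\le C$ w.o.p. In Case II the claim follows, because $\|Q\|,\|Q_{k+1}\|\le4/\eta$.

In Case I, take $w=Q^\#u$ with $u\in\mathcal V$. The first two blocks of $U^*w$ form a sum of independent centered vectors of norms $n^{-1/2}|x_i|(P_w)_{ii}^{1/2}\le C\epsilon_n$. Their total variance and the squared norm of the third block are at most $C\phi_k\le Cn^{-\tau}$. Hence $U^*w$ is small.

We next show that $\gamma$ is small. The matrix $A=G^*QG$ has bounded entries, and by (11) its rows and columns have squared norms at most $Cn^{1-\tau}$. Lemma 5.1(2) applies directly to $n^{-1}\langle A\rangle_{\rm d}$.

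The lower triangular part of $\gamma$ is $n^{-1}\sum_i\bar x_iy_i$, where $y_i=\sum_{j<i}A_{ij}x_j$. Each $y_i/\sqrt n$ is small, having increments at most $C\epsilon_n$ and variance at most $Cn^{-\tau}$. The vector $n^{-1+\tau/4}(y_i)_i$ is also small, having increments at most $Cn^{-\tau/4}$ and variance at most $Cn^{-\tau/2}$. W.o.p. we may therefore insert the predictable indicators
$$1\Big\{|y_i|\le\sqrt n,\ \sum_{l\le i}|y_l|^2\le n^{2-\tau/2}\Big\}.$$
The resulting martingale has increments at most $\epsilon_n$ and predictable variation at most $n^{-\tau/2}$, so it is small. The upper triangular part is treated in the same way.

Now (16) shows that $\omega$ is small, and (12) gives $\|T'\|\le2\|T\|$ w.o.p.

(2) The first two bounds follow from (14), (16), Lemma 5.2(2) and the Cauchy–Schwarz inequality. The second remains valid for any matrix $K$ determined by the past in place of $Q$, with $n^{-1}\operatorname{tr}RK$ in place of $g_k$.

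For the third, multiply (16) by (14). Apply Lemma 5.2(4) to the term with $\gamma$. Apply Lemma 5.2(3) to $P_w$, $G^*e_ae_a^*G$ and $P_{Q^\#e_a}$, and the Cauchy–Schwarz inequality to products of fewer quadratic forms. By (15) and $\sum_a|g_{ai}|^2\le C$, the total is
$$\lesssim n^{-3}|w|^2\big(\|Q\|_F^2+n\big)\lesssim n^{-1}\sigma\phi_k|w|^2 .$$

(3) We claim that, for nonrandom $A$,
$$\|\mathrm E\,\Delta A\Delta\|+\|\mathrm E\,rr^*A\Delta\|+\|\mathrm E\,\Delta Arr^*\|\le Cn^{-2}\|A\|.\tag{17}$$
The first term is controlled by $\mathrm E|\Delta w|^2\le Cn^{-2}|w|^2$. For the second, put $f_a=G^*e_a$. Lemma 5.2(1) gives
$$n^2\,\mathrm E\,u^*rr^*A\Delta w=u^*RAw+\sum_aw_a\,u^*G\,\mathcal C(f_af_a^*)\,G^*Ae_a .$$
For any vector $y$,
$$\sum_a|\mathcal C(f_af_a^*)y|^2\le C\Big(|Gy|^2+|\bar Gy|^2+\sum_{a,i}|g_{ai}|^4|y_i|^2\Big)\le C|y|^2 .$$
The Cauchy–Schwarz inequality now bounds the second term of (17), and taking adjoints bounds the third.

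Insert the three-term expansion of $T'$ in (12). The first term gives $\mathrm E_kV=n^{-1}(b_k-b)R$. With $V_1=V-b_krr^*$, the second gives
$$UT\Theta TU^*=b_k^2\gamma\,rr^*+b_krr^*QV_1+b_kV_1Qrr^*+V_1QV_1 .$$
By Lemma 5.2(1) and (17), its conditional mean has norm $\lesssim n^{-2}\|Q\|\lesssim\phi_k/n$. The third term contributes $\lesssim\mathrm E_k\,\omega^2|U^*Q^*u||U^*Qw|$, which is covered by part (2). The last assertion follows from (9). □

The next lemma shows that the interpolation is very rarely stopped on $\Omega_n$.

**Lemma 5.4.** *W.o.p., $|g_k-g|\lesssim\phi_k\log^2n$ for all $k\le\mathsf t\wedge n$. In Case I, $\max_{k\le\mathsf t\wedge n}\max_{u,w\in\mathcal V}|u^*(Q_k-\Pi)w|$ is small. Consequently $\mathrm P(\Omega_n\cap\{\mathsf t\le n\})=O(n^{-K})$ for every $K$.*

**Proof.** Sum Lemma 5.3(3) over $u=w=Ge_i$. Since $b_k-b=-bb_k(g_k-g)$, on $\{k<\mathsf t\}$ we get
$$|\mathrm E_kdg_k-\kappa_k(g_k-g)|\lesssim\sigma\phi_k^2,\qquad\kappa_k=bb_kn^{-2}\operatorname{tr}(RQ)^2 .\tag{18}$$
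By (9) and (10), $|\kappa_k|\le(1+n^{-\tau/2})\sigma\phi_k$.

Let $\chi=n^{-1}(\|U^*QG\|_F^2+\|U^*Q^*G\|_F^2)$. Apply (10) to the columns of $U$. W.o.p.,
$$\chi\le2\phi_k\,\Im\operatorname{tr}U^*QU=2\phi_k\,\Im\Big(g_k+\gamma+\sum_a(|r(a)|^2+n^{-1})Q_{aa}\Big)\lesssim\phi_k .$$
By (13), $|dg_k|\lesssim\phi_k$ and $|dg_k+n^{-1}\operatorname{tr}VQRQ|\lesssim\omega\chi$ w.o.p.

We now bound the second moment of $dg_k$. Lemma 5.3(2) gives $\mathrm E_k\omega^2\chi^2\lesssim\phi_k\mathrm E_k\omega^2\chi\lesssim\sigma^2\phi_k^3$. By Lemma 5.2(2), the conditional variance of $n^{-1}\operatorname{tr}VQRQ$ is $\lesssim n^{-4}\|Q\|^2\|Q\|_F^2\lesssim\sigma\phi_k^3$. By (18) and (S2), $|\mathrm E_kdg_k|^2\lesssim n^{\tau/2}\sigma^2\phi_k^4\lesssim\sigma\phi_k^3$. Altogether $\mathrm E_k|dg_k|^2\lesssim\sigma\phi_k^3$.

By (8) and Lemma 5.1(1), the martingale part of $\sum_{j<k}dg_j$ is $\lesssim\phi_k\log n$ w.o.p. Thus, w.o.p., for all $k\le\mathsf t\wedge n$,
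$$|g_k-g|\le\Lambda\phi_k+\sum_{j<k}|\kappa_j||g_j-g|,\qquad\text{with }\Lambda\lesssim\log n .$$
Since $1+\sigma\phi_l\le\phi_{l+1}/\phi_l$, (8) gives $\prod_{j<l<k}(1+|\kappa_l|)\le2\phi_k/\phi_j$. The discrete Gronwall inequality yields
$$|g_k-g|\le\Lambda\phi_k\Big(1+4\sigma\sum_{j<k}\phi_j\Big)\lesssim\phi_k\log^2n .$$

In Case I, let $u,w\in\mathcal V$. By Lemma 5.3 and (11), the increment $u^*dQ_kw$ is small, its conditional second moment is at most $C\phi_k^2$, and its conditional mean is at most $Cn^{\tau/4}\phi_k^2$ in modulus. The second claim follows from (8) and Lemma 5.1(2).

So w.o.p. neither (S2) nor (S3) fails at time $\mathsf t\wedge n$. On $\Omega_n$, (S1) never fails. □

With only four moments we do not bound the fourth moment of the fluctuation itself. The following splitting takes the place of such a bound. Put $Z(z)=\sqrt n\,v^*(Q_n(z)-\Pi(z))v$ on $\Omega_n$, and $Z=0$ elsewhere.

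**Lemma 5.5.** (1): *In Case II, $\|Z(z)\|_{L^2}\lesssim1$.*

(2): *Let $x$ lie in a fixed regular interval and let $n^{-1+3\tau}\le\eta\le1$. There are $Z',Z''\ge0$, jointly measurable in $z$ and the data, such that*
$$|Z(z)|\le Z'+Z'',\qquad\|Z'\|_{L^4}\le C\eta^{-1/2},\qquad\|Z''\|_{L^2}\le C\eta^{-1/2+\tau/4}.$$

**Proof.** In either case, put $Y_k=v^*(Q_{k\wedge\mathsf t}-\Pi)v$. By Lemma 5.4, $|Z|\le\sqrt n|Y_n|$ up to an error whose $L^2$ norm is below every power of $1/n$. By (11),
$$m_k:=n^{-1}\big(|Q_kv|^2+|Q_k^*v|^2\big)1\{k<\mathsf t\}\lesssim(\sigma+|Y_k|)\phi_k .$$
Lemma 5.3 gives $\mathrm E_k|dY_k|^2\lesssim m_k^2$ and $|\mathrm E_kdY_k|\lesssim n^{\tau/4}\phi_km_k$.

Let $y=\max_k\|Y_k\|_{L^2}$ and $\Phi=\sum_{k<n}\phi_k^2\le Cn^{-\tau}$. Then $y\lesssim(\sigma+y)(\Phi^{1/2}+n^{\tau/4}\Phi)$. Absorbing $y$ on the left, we get
$$y\lesssim\sigma\Phi^{1/2}\le\min\big(\sigma,(\sigma\phi_n)^{1/2}\big).\tag{19}$$
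Since $\phi_n=1/(c_0n\eta)$, this proves (1).

For (2), suppose first that $n\eta\sigma\ge n^\tau$, so that we are in Case I. The drift $\sum_k\mathrm E_kdY_k$ has $L^2$ norm at most $Cn^{\tau/4}\sigma\Phi\le Cn^{-\tau/4}\phi_n^{1/2}$. With $P=P_{Qv}+P_{Q^*v}$, (13) and (14) give, w.o.p.,
$$|dY_k|\le C\big(m_k+n^{-1}|\langle P\rangle_{\rm o}|+n^{-1}|\langle P\rangle_{\rm d}|\big).\tag{20}$$
By (15), $\|\operatorname{Diag}P\|_F^2\le C\operatorname{tr}P\le Cnm_k$. This is the source of the gain, since for the full matrix we only have $\|P\|_F\le Cnm_k$.

Let $d_k'=dY_k$ when the following three conditions hold, and $d_k'=0$ otherwise:

- inequality (20) is true;
- $|Y_k|\le\sigma$;
- $|\langle P\rangle_{\rm d}|\le nm_k+|\langle P\rangle_{\rm o}|$.

Put $d_k''=dY_k-d_k'$. By Lemma 5.2(2), $\|d_k'\|_{L^4}\le C\sigma\phi_k$. By (5), $\sum_k(d'_k-\mathrm E_kd_k')$ has $L^4$ norm at most $C\phi_n^{1/2}$.

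Considering the failure of each condition in turn, we get
$$\mathrm E|d_k''|^2\le C\big(n^{-10}+\phi_k^2y^2+n^{-1}\mathrm Em_k\big).$$
By (19), $\mathrm Em_k\le C\sigma\phi_k$. By (8), the sum over $k$ is at most $Cn^{-\tau}\phi_n+Cn^{-1}\log(2/\eta)$. Multiply the martingales and the drift by $\sqrt n$, and use $1/n\le\eta$. This proves (2) in the present case.

If $n\eta\sigma<n^\tau$, let $z'=x+i\eta'$ be the lowest point above $z$ with $n\eta'\sigma(z')=n^\tau$. By (6) it exists, and $\eta'\le1$. For the Stieltjes transform $f$ of a positive measure, $|f'(x+it)|\le\Im f(x+it)/t$, and $t\,\Im f(x+it)$ is nondecreasing. Therefore $|f(z)-f(z')|\le(\eta'/\eta)\Im f(z')$. Applying this to $v^*Q_nv$ and $v^*\Pi v$ gives
$$|Z(z)|\le C(\eta'/\eta)\big(|Z(z')|+\sqrt n\,\sigma(z')\big).$$
By (19) at $z'$, $\|Z(z)\|_{L^2}\le Cn^{\tau-1/2}/\eta\le Cn^{-\tau/2}\eta^{-1/2}$. We take $Z'=0$ and $Z''=|Z|$. □

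### 5.2. Proof of Proposition 3.1

Let $\underline s$ solve (1) with $(\rho,H)$ in place of $(\rho_n,H_n)$. Silverstein and Choi (1995) proved that $m_0=\lim_{z\to x}\underline s(z)$ exists for $x\ne0$, and that $F^{\rho,H}$ has density $\Im m_0/(\rho\pi)$ at $x$. Suppose that this density is positive.

The right side of (1) converges locally uniformly in $m\in\mathbb C^+$ to a nonconstant analytic function whose value at $m_0$ is $x$. Take a small closed disc in $\mathbb C^+$ around $m_0$. By Rouché's theorem, (1) has a root in this disc for all large $n$ and all $z$ in a fixed neighborhood of $x$. For $z\in\mathbb C^+$ that root is $\underline s_n(z)$. Since $\Pi=-z^{-1}(I+\underline s_nR)^{-1}$ and $|1+tm|\ge\Im m/|m|$, the point $x$ is regular.

Now assume (NS), and put $w=z/b$. By (7), $n^{-1}\sum_it_i^2/|t_i-w|^2<1$. This forces $|t_j-w|>\varepsilon$ for every $t_j\ne0$. Hence $\|bR\Pi\|\le\|R\|/\varepsilon$, and the identity $z\Pi=bR\Pi-I$ finishes the proof. □

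### 5.3. Proof of Theorem 3.1

Put $\delta=(D^{1/2}-I)v$ and $K_n=1+n|\delta|^2$. Since $|\delta|\le|(D-I)v|$, we have $\mathrm EK_n\le C$. On $\Omega_n$,
$$v^*(\widehat R-zI)^{-1}v=(v+\delta)^*Q_n(v+\delta).\tag{21}$$
Also $\|Q_n\|\le2/\eta$ and
$$|Q_n^\#v|^2\le2\eta^{-1}\Im(v^*Q_nv)\le2\eta^{-1}(\|\Pi\|+n^{-1/2}|Z|).$$
Hence, on $\Omega_n$ and for $\eta\ge1/n$,
$$|\mathbb M_n(z)|\le2|Z(z)|+CK_n(1+\|\Pi(z)\|)^{1/2}\eta^{-1/2}.\tag{22}$$
The theorem follows from Lemma 5.5(2) with $3\tau\le\varepsilon$ and Markov's inequality. □

### 5.4. Proofs of Theorem 3.2 and Corollary 3.1

The proof has four steps.

- Step 1: We bound smooth statistics, which makes $\mathbb M_n$ tight.
- Step 2: We find the finite-dimensional limits of $\mathbb M_n$.
- Step 3: We show that $\mathbb G_n$ is close in $q$-variation to its Poisson smoothing.
- Step 4: We pass to the limit.

#### 5.4.1. Smooth test functions

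Lemma 5.5(1) and (22) give an integer $m$ such that $\mathrm E1_{\Omega_n}|\mathbb M_n(z)|\le C\eta^{-m}$ in Case II. After increasing $m$, this holds for all $z\in\mathbb C^+$ with $|z|\le L$, because $|\mathbb M_n|\le2\sqrt n/\eta\le2\eta^{-1-1/(2c_1)}$ when $\eta<n^{-c_1}$.

Take $L$ so large that, on $\Omega_n$, the measure $d\mathbb G_n$ is supported in $[0,L/4]$. For smooth $\zeta$ supported in $[-L/2,L/2]$, put $\tilde\zeta(x+iy)=\chi_0(y)\sum_{j\le m}\zeta^{(j)}(x)(iy)^j/j!$, where $\chi_0$ is a smooth cutoff supported in $[-1,1]$ and equal to one near zero. The Helffer–Sjöstrand formula reads $\int\zeta\,d\mathbb G_n=\pi^{-1}\iint\bar\partial\tilde\zeta\,\mathbb M_n\,dx\,dy$, and $|\bar\partial\tilde\zeta|\le C\|\zeta\|_{C^{m+1}}|y|^m$. After multiplying by a cutoff in $x$, we obtain on $\Omega_n$, simultaneously for all smooth $\zeta$,
$$\Big|\int\zeta\,d\mathbb G_n\Big|\le W_n\|\zeta\|_{C^{m+1}[-L,L]},\qquad\text{where }\mathrm EW_n\le C.\tag{23}$$

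By Montel's theorem, $\mathbb M_n$ is tight among analytic functions on $\mathbb C\setminus\mathbb R$. Since $d\mathbb G_n$ has total mass zero, (23) applied to $(\lambda-z)^{-1}+z^{-1}$ also gives
$$|\mathbb M_n(z)|\le CW_n|z|^{-2}\qquad\text{on }\Omega_n,\text{ for }|z|\ge2L.\tag{24}$$

#### 5.4.2. Convergence in finite dimensions

Fix finitely many points of $\mathbb C^+$. They fall under Case I, with $\phi_k\le C/n$ and $\|Q_k\|\le C$. Let $\mathsf t$ now be the least of their stopping times, so that $\mathrm P(\mathsf t=\infty)\to1$. Conjugate points are included by taking adjoints.

*Reduction to a martingale.* Since $\|D-I\|=o_P(1)$, we have $\delta=\frac12(D-I)v+o_P(n^{-1/2})$. By (21),
$$n^{-1/2}\mathbb M_n=v^*(Q_n-\Pi)v+\tfrac12v^*(D-I)Q_nv+\tfrac12v^*Q_n(D-I)v+o_P(n^{-1/2}).\tag{25}$$

The first term has drift $O(n^{\tau/4-1})$. Because $\omega$ is small, (13) gives $\mathrm E_k|v^*(dQ_k+QVQ)v|^2=o(n^{-2})$. So this term equals $-\sum_kv^*Q_k(V-\mathrm E_kV)Q_kv+o_P(n^{-1/2})$. By (9), we may replace $b_k$ by $b$ in this sum.

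For the second term, put $\delta_k=(D_k-I)v$ and $\xi=(\Delta-n^{-1}I)v$. Then $\mathrm E|\delta_k|^2\le C/n$ and $\mathrm E|\xi|^2\le C/n^2$. The increment of $\delta_k^*Q_kv$ is
$$\xi^*Q_kv+\delta_k^*dQ_kv+\xi^*dQ_kv .$$
By Lemma 5.3, the sum of the middle terms has $L^2$ norm $O(1/n)$.

For the last terms, $|dQ_kv|\le C|U^*Qv|$ w.o.p., and this is small. Hence $\mathrm E_k|\xi^*dQ_kv|^2=o(n^{-2})$. Moreover, (13), (17) and Lemma 5.3(2) give
$$|\mathrm E_k\xi^*dQ_kv|\le|\mathrm E_k\xi^*QVQv|+C\,\mathrm E_k|\xi|\,\omega\,|U^*Qv|+O(n^{-10})\le Cn^{-2}.$$
So the last terms sum to $o_P(n^{-1/2})$.

The third term of (25) is symmetric to the second. Collecting the main parts,
$$\mathbb M_n(z)=n^{-1/2}\sum_{k<\mathsf t\wedge n}\big\langle G^*B(z,Q_k(z))G\big\rangle+o_P(1),\tag{26}$$
where the $k$th bracket is formed with $\mathbf x_{k+1}$. These matrices have bounded Frobenius norms. The conditional Lindeberg condition therefore follows from Lemma 5.2(2).

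*Conditional covariances.* Write $\tilde B_l=B(z_l,Q_k(z_l))$. In the real case these matrices are symmetric. By Lemma 5.2(1), the conditional mean of the product of two brackets is
$$\alpha\operatorname{tr}(R\tilde B_1R\tilde B_2)+\nu_4\sum_i(G^*\tilde B_1G)_{ii}(G^*\tilde B_2G)_{ii}+o(1).\tag{27}$$
For $W\in\{I,G,R\}$, Lemma 5.4 shows that $W^*(Q_k-\Pi)v$ and $v^*(Q_k-\Pi)W$ are small in the maximum norm. As $Q_k$ and $\Pi$ are bounded, it follows that
$$\big\|\operatorname{Diag}\big(W^*(Q_kvv^*Q_k-\Pi vv^*\Pi)W\big)\big\|_F$$
is small. The same is true of $\|\operatorname{Diag}((Q_k-\Pi)vv^*)\|_F$ and $\|\operatorname{Diag}(vv^*(Q_k-\Pi))\|_F$.

We may thus replace $Q_k$ by $\Pi$ throughout (27), except in the trace of the two rank-one parts. That term is
$$\alpha\, b(z_1)b(z_2)\,\big(v^*Q_k(z_1)RQ_k(z_2)v\big)\big(v^*Q_k(z_2)RQ_k(z_1)v\big).\tag{28}$$

*Products of two resolvents.* Put $N_k=Q_k(z_1)RQ_k(z_2)$, $h_k=n^{-1}\operatorname{tr}RN_k$ and $\beta=b(z_1)b(z_2)$. Let $u$ be a bounded nonrandom vector. The increment of $u^*N_ku$ has two terms with one factor $dQ_k$, and one term with two such factors. By Lemma 5.3, all three have conditional second moments $O(n^{-2})$, and the first two have conditional means $O(n^{\tau/4-2})$.

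By (12), the third term is
$$u^*Q_k(z_1)U\,T'(z_1)\,(U^*N_kU)\,T'(z_2)\,U^*Q_k(z_2)u .$$
The errors $U^*N_kU-\operatorname{diag}(h_k,0,0)$ and $T'-T$ have conditional $L^2$ norms $O(n^{-1/2})$, by Lemma 5.3(2) and its proof. The term therefore equals $\beta h_k\,u^*Q_k(z_1)rr^*Q_k(z_2)u$, up to an error of conditional $L^1$ norm $O(n^{-3/2})$. Its conditional mean is $n^{-1}\beta h_k\,u^*N_ku+O(n^{-3/2})$.

By Doob's inequality, for $k\le\mathsf t\wedge n$,
$$u^*N_ku=u^*N_0u+\frac\beta n\sum_{j<k}h_j\,u^*N_ju+\varepsilon_k(u),\qquad\mathrm E\max_k|\varepsilon_k(u)|\le Cn^{-1/2}.$$
Summing over $u=Ge_i$ and dividing by $n$ gives a discretization of $h'=\beta h^2$. Its solution $h_0/(1-sa)$, $0\le s\le1$, is bounded by (7), since $a=\beta h_0$. Apply Gronwall's inequality first to $h_k$ and then with $u=v$. Uniformly in $k$,
$$v^*N_kv=\frac{v^*\Pi_1R\Pi_2v}{1-ak/n}+o_P(1).$$

Insert this in (28). Since $\int_0^1(1-sa)^{-2}ds=1+a/(1-a)$, the average of (27) over $k$ is $\varpi_n(z_1,z_2)+o_P(1)$. Thus the conditional covariances in (26) converge in probability to constants, and the Lindeberg condition holds. The martingale CLT (Hall and Heyde (1980), Corollary 3.1) and Section 5.4.1 prove part (1).

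#### 5.4.3. Proof of tightness in $q$-variation

Let $\psi(u)=\frac12-\frac1\pi\arctan u$ and
$$\mathbb G_n^\eta(x)=\int\psi\Big(\frac{\lambda-x}\eta\Big)\,d\mathbb G_n(\lambda).$$
Differentiation gives
$$\partial_x\mathbb G_n^\eta(x)=\frac1\pi\Im\,\mathbb M_n(x+i\eta),\qquad\mathbb G_n^\eta(x)=-\frac1\pi\int_\eta^\infty\Re\,\mathbb M_n(x+iy)\,dy.\tag{29}$$
We claim that, for a regular interval $\mathcal I$, $q>2$ and small fixed $h>0$,
$$\mathrm E1_{\Omega_n}\|\mathbb G_n-\mathbb G_n^h\|_{[q],\mathcal I}\le Ch^c+o(1),\tag{30}$$
uniformly in $v$. It suffices to treat $q\le4$. Choose $\tau$ with $(1-3\tau)(1-1/q)>1/2$.

We use an elementary fact. Suppose that $\mathcal I$ is divided into closed subintervals $\mathcal I_j$, and that on $\mathcal I_j$ both $\sup|f|$ and the total variation of $f$ are at most $\mu_j$. Then
$$\|f\|_{[q],\mathcal I}\le C\|\mu\|_{\ell^q}.\tag{31}$$
Indeed, for any partition, the increments inside $\mathcal I_j$ contribute at most $\mu_j^q$, and at most two increments enter or leave $\mathcal I_j$.

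For $4n^{-1+3\tau}\le\eta\le h$, divide $\mathcal I$ into $O(1/\eta)$ intervals with lengths in $[\eta/2,\eta]$. Put
$$\mu_j=\eta\,1_{\Omega_n}\sup\{|\mathbb M_n(x+iy)|:x\in\mathcal I_j,\ \eta/2\le y\le\eta\}.$$
The function $Z$ is analytic. Its supremum on this box is therefore at most $C$ times the average of $|Z|$ over the $\eta/4$-neighborhood of the box. Use (22), Lemma 5.5(2) on a slightly larger regular interval, and Minkowski's inequality. We get
$$\mu_j\le\mu_j'+\mu_j''+CK_n\eta^{1/2},\qquad\|\mu_j'\|_{L^4}\le C\eta^{1/2},\qquad\|\mu_j''\|_{L^2}\le C\eta^{1/2+\tau/4}.$$
Bounding $\|\mu''\|_{\ell^q}$ by $\|\mu''\|_{\ell^2}$, we obtain
$$\mathrm E\|\mu\|_{\ell^q}\le C\big(\eta^{1/2-1/q}+\eta^{\tau/4}\big)\le C\eta^c .$$
By (29) and (31), $\mathrm E1_{\Omega_n}\|\mathbb G_n^{\eta/2}-\mathbb G_n^\eta\|_{[q],\mathcal I}\le C\eta^c$. Sum this dyadically from $h$ down to the scale $\eta_*=2^{-l}h\in[4n^{-1+3\tau},8n^{-1+3\tau})$. The sum is at most $Ch^c$.

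It remains to compare $\mathbb G_n$ with $\mathbb G_n^{\eta_*}$. Take $\eta=\eta_*$ in the definition of $\mu_j$. For $x\in\mathcal I_j$ and $u=(\lambda-x)/\eta_*$, on $\Omega_n$,
$$\sqrt n\int\frac{d(F_n+F_n^0)(\lambda)}{1+u^2}\le\eta_*|\mathbb M_n(x+i\eta_*)|+2\sqrt n\,\eta_*\|\Pi(x+i\eta_*)\|\le\mu_j+C\sqrt n\,\eta_* .$$
This controls the total variation of $\mathbb G_n$ on $\mathcal I_j$, while (29) controls that of $\mathbb G_n^{\eta_*}$. The supremum of their difference is controlled by the elementary inequality
$$\Big|1\{u\le0\}-\psi(u)+\frac{u}{\pi(1+u^2)}\Big|\le\frac C{1+u^2},$$
together with $\int u(1+u^2)^{-1}d\mathbb G_n=\eta_*\Re\,\mathbb M_n(x+i\eta_*)$. All three quantities are at most $C(\mu_j+\sqrt n\eta_*)$. By (31),
$$\mathrm E1_{\Omega_n}\|\mathbb G_n-\mathbb G_n^{\eta_*}\|_{[q],\mathcal I}\le C\eta_*^c+C\sqrt n\,\eta_*^{1-1/q}\to0,$$
by the choice of $\tau$. This proves (30).

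#### 5.4.4. Passage to the limit

By part (1), (24) and (29), $\mathbb G_n^h$ converges weakly in $C(\mathcal I)$, jointly for finitely many $h$, to the Gaussian process
$$\mathbb G^h(x)=-\frac1\pi\int_h^\infty\Re\,\mathbb M(x+iy)\,dy .$$
By (30) and the portmanteau theorem, $\mathbb G^h$ is Cauchy in probability in $C(\mathcal I)$ as $h\downarrow0$. This proves part (2).

Letting $n\to\infty$ and then $h\downarrow0$, (30) shows that $\mathbb G_n$ converges weakly to $\mathbb G$ in $D(\mathcal I)$. The limit is continuous, so Skorokhod's representation gives versions that converge uniformly almost surely.

Let $2<q_1<q$. By (29) and (30), $\|\mathbb G_n\|_{[q_1],\mathcal I}$ is tight. By lower semicontinuity, $\|\mathbb G\|_{[q_1],\mathcal I}$ is almost surely finite. Part (3) now follows from
$$\|f\|_{[q],\mathcal I}\le C\big(\sup_{\mathcal I}|f|\big)^{1-q_1/q}\,\|f\|_{[q_1],\mathcal I}^{q_1/q}.$$

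Under the assumptions of Corollary 3.1, the singular values of $D^{-1/2}G$ are bounded above and below on $\Omega_n$. By the facts recalled in Section 2.1, there are $0<c<C$ such that, with probability tending to one, neither $F_n$ nor $F_n^0$ has mass in $(0,c]\cup[C,\infty)$. Then $\mathbb G_n$ is constant on $[0,c]$ and zero on $[C,\infty)$, and $\mathbb G$ inherits both properties. The interval $[c,C]$ is regular by Proposition 3.1, so the corollary follows. □

### 5.5. Proof of Theorem 3.3

Let $\zeta_h$ be the Poisson integral of $\zeta$ at height $h$. Then
$$\int\zeta_h\,d\mathbb G_n=\int\zeta\,d\mathbb G_n^h=\frac1\pi\int\zeta(x)\,\Im\,\mathbb M_n(x+ih)\,dx .$$
By Theorem 3.2(1), these variables have jointly Gaussian limits. As in Section 5.4.4, it suffices to show that $\int\zeta\,d(\mathbb G_n-\mathbb G_n^h)\to0$ in probability as $n\to\infty$ and then $h\downarrow0$. For jointly Gaussian variables, convergence in probability implies convergence in $L^2$.

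A smooth partition of unity writes $\zeta$ as a $C_c^\infty$ function plus finitely many functions of finite $q'$-variation, $q'<2$, each supported in the interior of a regular interval.

For the smooth piece, use (23) and $\|\zeta-\zeta_h\|_{C^{m+1}}\to0$.

For each other piece, choose $q>2$ with $1/q+1/q'>1$. The Love–Young inequality (Young (1936)) gives
$$\Big|\int\zeta\,df\Big|\le C\|\zeta\|_{[q'],\mathcal I}\|f\|_{[q],\mathcal I},\qquad f=\mathbb G_n-\mathbb G_n^h .$$
Common jumps cause no difficulty. Indeed, $df$ is a finite signed measure, so one can apply the inequality for finite sums to step functions that sample $\zeta$ and converge to it uniformly. The claim now follows from (30).

Finally, with probability tending to one, $d\mathbb G_n$ is supported in any given neighborhood of (2). A function analytic near (2) can therefore be multiplied by a smooth cutoff, which makes it admissible. Applying (23) to a cutoff of $(\lambda-z)^{-1}$ shows that $\mathbb M_n$ is locally bounded in probability off (2). By the theorems of Montel and Vitali, its weak convergence extends to that domain. Cauchy's formula $\int\zeta\,d\mathbb G_n=-(2\pi i)^{-1}\oint\zeta\,\mathbb M_n\,dz$ then gives the stated covariance. □

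### 5.6. Proof of Theorem 4.1

Here $\Pi=sI$, where $s$ is the Stieltjes transform of $F^{\rho_n}$. It satisfies $1/s=b-z$ and $b=1/(1+\rho_ns)$. In particular $bs=1+zs$, so $B(z,\Pi)=-bs^2B_\pi$. With subscripts now denoting evaluation at $z_1$ and $z_2$, (3) becomes
$$\varpi_n=b_1b_2s_1^2s_2^2\Big(\theta_n-\alpha+\frac\alpha{1-a}\Big),\qquad a=\rho_nb_1b_2s_1s_2 .$$
Hence (CV) holds.

Pass to the limit, and put $f_z=(\lambda-z)^{-1}$. Subtracting the equations for $1/s_1$ and $1/s_2$ gives $(s_1-s_2)(1-a)=s_1s_2(z_1-z_2)$. Therefore
$$\operatorname{Cov}(f_{z_1},f_{z_2})=\frac{s_1-s_2}{z_1-z_2}-s_1s_2=\frac{\rho\, b_1b_2s_1^2s_2^2}{1-a},\qquad\operatorname{Cov}(\lambda,f_z)=1+zs-s=-\rho\, bs^2,$$
where the covariance is taken bilinear. So $\varpi(z_1,z_2)$ is the form (4) evaluated at $f_{z_1}$ and $f_{z_2}$.

This form is continuous on $L^2(F^\rho)$ and vanishes on constants. The Poisson integrals of admissible functions, and of $1_{(-\infty,x]}$ for $x>0$, converge in $L^2(F^\rho)$. Thus (4) gives the covariances of both $\mathbb G[\zeta]$ and $\mathbb G(x)$.

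Now let $\rho<1$, so that Corollary 3.1 applies. The process $\sqrt n(F^{\widehat R}-F^{\rho_n})$ is the average of $\mathbb G_n$ over $v=e_1,\dots,e_p$. It therefore satisfies (23), (24) and (30). Its Stieltjes transform is $\sqrt n$ times
$$\frac1p\operatorname{tr}DQ_n-s=\Big(\frac1p\operatorname{tr}Q_n-s\Big)+\frac sp\operatorname{tr}(D-I)+\frac1p\sum_i(D_{ii}-1)\big((Q_n)_{ii}-s\big).$$
For fixed $z$, the first and third terms are $o_P(n^{-1/2})$, by Lemma 5.4 and $\mathrm E|D_{ii}-1|\le Cn^{-1/2}$. The second is $O_P(1/n)$, because $\operatorname{tr}D=n^{-1}\sum_{i,j}|x_{ij}|^2$. The argument of Section 5.4.4, with limit zero, gives
$$\sup_x|F^{\widehat R}(x)-F^{\rho_n}(x)|=o_P(n^{-1/2}).$$

All jumps of $F_n$ and $F^{\widehat R}$ are thus $o_P(n^{-1/2})$, so multiple eigenvalues have no effect. With $\lambda_0=0$, uniformly in $t$,
$$\mathbb Q_p(t)=\sqrt{\rho/\alpha}\;\mathbb G_n(\lambda_{[pt]})+o_P(1),\qquad F^\rho(\lambda_{[pt]})=t+o_P(1).$$
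The process $\mathbb G$ is continuous and, by (4), vanishes off the support of $F^\rho$. Hence $\mathbb Q_p$ converges weakly to $\sqrt{\rho/\alpha}\,\mathbb G(\gamma_t)$, whose covariance is read from (4).

For $G=I$ we have $\theta_n-\alpha=-\alpha\|\pi_n\|_4^4$, and $\|\pi_n\|_\infty^4\le\|\pi_n\|_4^4\le\|\pi_n\|_\infty^2$. Applying the result along subsequences on which $\theta_n$ converges proves the last assertion. □

## Appendix: Truncation and centralization

Write $x=x_{11}$. Choose $\epsilon_n\to0$ so slowly that $\ell=\epsilon_n\sqrt n/2\to\infty$ and
$$\ell^{-4}\,\mathrm E|x|^41\{|x|>\ell\}=o(n^{-2}).$$
Put $\mu=\mathrm Ex1\{|x|>\ell\}$ and $\vartheta=|\mu|/(\ell+|\mu|)$. Using an independent coin, let $\tilde x=\ell\mu/|\mu|$ with probability $\vartheta$, and $\tilde x=x1\{|x|\le\ell\}$ otherwise. Then $\mathrm E\tilde x=0$ and $|\tilde x|\le\ell$.

Both $\vartheta$ and $\mathrm P(|x|>\ell)$ are at most $\ell^{-4}\mathrm E|x|^41\{|x|>\ell\}$. Hence $\mathrm P(\tilde x\ne x)=o(n^{-2})$ and $\mathrm E|\tilde x-x|^4\to0$.

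Treat all entries independently in this way. With probability tending to one, no entry changes. Finally, divide the entries by their common standard deviation, which tends to one. This leaves $\widehat R$ unchanged and gives the properties assumed in Section 5.1.
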